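# Skeletons Provably Obstruct the Training of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Wang (2024) showed that the noise target of a diffusion model is much larger near a lower dimensional skeleton than on the surrounding cell. They argued heuristically that mixing the two components obstructs learning. We sharpen their estimate and prove an obstruction. In their flat two-component model, for every fixed skeleton weight and codimension, we construct distributions that can be learned in polynomial time from either component alone. On the mixture, no polynomial statistical query algorithm predicts the noise asymptotically better than the zero function. This includes noisy large-batch gradient descent on any architecture of polynomial size, although four ReLU neurons per missing dimension represent the target up to vanishing error. For a skeleton of bounded curvature, the lower bound is exponential in the dimension.

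## 1. Introduction

The union of manifolds hypothesis (Brown et al., 2023) lets the intrinsic dimension of data differ between connected components. The CW complex hypothesis (Wang & Wang, 2024) also lets it vary inside one component, so that a cell may contain a skeleton of positive mass.

The principal result on diffusion models in that paper, Proposition 4.2, concerns flat cells $K\subset M$ of dimensions $k<d$ and a mixture
$$\nu=(1-\gamma)\nu_M+\gamma\nu_K \tag{1}$$
with smooth densities. For a small noise level $\sigma$, it exhibits two regions of probability bounded below. The coordinates of the noise target tangent to $M$ and normal to $K$ are $O(\sigma)$ on one region and $\gtrsim1$ on the other. The constants depend on the distribution in an unspecified way, and no lower bound on training is proved. The present paper supplies both a quantitative estimate and a lower bound.

Our contributions are the following.

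1. In Theorem 2.1, we describe the noise target on the whole space for any finite number of curved cells, with a bound that has no dimensional constant. In the flat model we find the exact size of the remainder, whose order changes between codimensions two and three.

2. In Theorem 3.2, our main result, we separate the cost of training on the components from the cost of training on their mixture. For every fixed $\gamma\in(0,1)$ and fixed codimension, the first is polynomial. The second, in statistical queries, is $d^{\Omega(\log d/(\log\log d)^2)}$ for flat skeletons and $e^{\Omega(d)}$ for curved ones.

3. In Corollary 3.3, we transfer the lower bound to noisy gradient training.

**Comparison with past literature.** Small-noise limits of the score are known on stratified spaces (Martinez et al., 2026, Theorem 13) and near boundaries and corners (Brosse & Dalalyan, 2026). The leading denoising error of scalar discrete-continuous mixtures was found in (Wu & Verdú, 2011). Part 2 of Theorem 2.1 is a mean-square counterpart of such limits. Part 1 extends a classical identity (Stam, 1959), and a related Stein identity on one manifold appears in (Rawal, 2026). The logarithmic threshold behind part 3 is familiar from sparse estimation (Donoho & Johnstone, 1994).

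The closest lower bound is in (Diakonikolas et al., 2023), where mass on a hyperplane is hidden against a Gaussian reference measure. That bound is polynomial when the mass is fixed. Score estimation is known to be hard for smooth distributions with a hidden direction, both cryptographically (Song, 2024) and for statistical queries (R. Wang, 2026). For subspace recovery, (Hardt & Moitra, 2013) gives conditional worst-case hardness, and (Jia & Vijayaraghavan, 2026) gives low-degree lower bounds at vanishing weight. To our knowledge, no unconditional superpolynomial bound was known for learning the noise target of the flat model (1) at fixed weight.

We borrow two ideas. The first is to hide parallel slabs in a Gaussian (Diakonikolas et al., 2017), with a Fourier analysis in the spirit of (Bruna et al., 2021; Nasser & Tiegel, 2022). The second is to linearize a polynomial by a monomial lift (Daniely, 2016; Diakonikolas & Kane, 2022). The additional step is to make the lifted slabs fill one exact hyperplane with a smooth density, and to cancel their visible part with a second smooth density.

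## 2. The noise target on a complex of cells

Let $\nu=\sum_iw_i\nu_i$ be a finite mixture of mutually singular probability measures on $\mathbb R^D$. Each $\nu_i$ has a smooth density $\rho_i\ge0$ on a smooth, properly embedded submanifold $M_i$ without boundary. This includes bounded cells whose densities extend smoothly by zero to such a submanifold. No condition is placed on how the cells meet.

Draw $X\sim\nu$ and let $L$ be its component, which is almost surely a function of $X$. For an independent $\varepsilon\sim\mathcal N(0,I)$, put
$$Z=X+\sigma\varepsilon,\qquad \bar\varepsilon=\mathbb E[\varepsilon\mid Z].$$
This is the intrinsic target noise of (Wang & Wang, 2024), with $\sigma=\sqrt{\delta_t}$. Let $\Pi$ be the orthogonal projection onto $T_XM_L$, and let $\mathbf H_i$ be the mean curvature vector of $M_i$. Define
$$N=(I-\Pi)\varepsilon,\qquad \xi=-\nabla_{M_L}\log\rho_L(X)-\mathbf H_L(X),\qquad J=\mathbb E|\xi|^2.$$
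For flat cells, $J$ is the average Fisher information of the densities.

**Theorem 2.1.** *Suppose $J<\infty$, and let $\Delta(\sigma)=\mathbb E|\bar\varepsilon-N|^2$.*

1. *For every $\sigma>0$, we have $\bar\varepsilon=\mathbb E[N\mid Z]+\sigma\mathbb E[\xi\mid Z]$. For every Borel $f:\mathbb R^D\to\mathbb R^D$,*
$$\Delta(\sigma)\le\sigma^2J+\mathbb E|N-f(Z)|^2. \tag{2}$$

2. *$\Delta(\sigma)\to0$ as $\sigma\to0$.*

3. *In the flat model (1), with compactly supported densities and $m=d-k$,*
$$\Delta(\sigma)=(J+o(1))\,\sigma^2+(A+o(1))\,\sigma^m\big(\log\tfrac1\sigma\big)^{1+m/2},$$
*where*
$$A=(1-\gamma)\frac{|S^{m-1}|(2m)^{1+m/2}}{m+2}\int_{\{\rho_K>0\}}\rho_M\,d\mathrm{vol}_K.$$

The proof is in Appendix A. In the flat model, part 1 gives, for the coordinates along $M\ominus K$,
$$\bar\varepsilon^{(M\ominus K)}=\mathbb P(L=K\mid Z)\,\frac{Z^{(M\ominus K)}}{\sigma}+\sigma\,\mathbb E[\xi^{(M\ominus K)}\mid Z].$$
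Wang and Wang's two bounds estimate this expression where the posterior probability is near $0$ or near $1$. Part 2 shows that these coordinates are asymptotically standard Gaussian on skeleton samples and tend to zero on the other samples. When $A>0$, part 3 shows that the root mean square error is $O(\sigma)$ exactly when $m\ge3$.

## 3. Obstruction to training on mixed data

### 3.1. Training model

We now take $M=\mathbb R^d$ and let $d$ grow. We drop the coordinates normal to $M$, since they contain only independent noise. The error of a predictor $f$ is its excess diffusion loss,
$$\operatorname{err}(f)=\mathbb E|f(Z)-\bar\varepsilon|^2=\mathbb E|\varepsilon-f(Z)|^2-d+\mathbb E|\bar\varepsilon|^2. \tag{3}$$
We write $\nu^\sigma$ for the law of $Z$.

**Definition 3.1** (Kearns, 1998). *A **statistical query** to $\nu$ of tolerance $\tau$ is a Borel function $q:\mathbb R^d\to[-1,1]$. A valid answer is any number within $\tau$ of $\int q\,d\nu$.*

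Algorithms may be adaptive and randomized, and they know the family from which $\nu$ is drawn. In lower bounds their computation is unlimited.

### 3.2. Separate versus mixed training

**Theorem 3.2.** *Fix $\gamma\in(0,1)$ and an integer $m\ge1$. There are $c,C>0$ such that, for all large $d$, each case below admits a family*
$$\nu_v=(1-\gamma)\nu_{M,v}+\gamma\nu_{K,v},\qquad v\in(S^{n-1})^m,$$
*whose skeleton $K_v$ has codimension $m$.*

- ***Flat case.** $K_v$ is an affine subspace, and $n\asymp(\log d/\log\log d)^2$.*
- ***Curved case.** $K_v$ is the graph of an analytic map $\mathbb R^{d-m}\to\mathbb R^m$ with first and second derivatives bounded by $C$, and $n\asymp d$.*

*For every $0<\sigma\le d^{-C}$ the following hold.*

1. *(Regularity.) Both densities are smooth, and $\rho_M>0$ everywhere. Both $J$ and $\mathbb E|X|^2$ are at most $d^C$. The zero predictor has error $\gamma m+o(1)$, while an explicit predictor $f_v$ has error at most $C/d$. In the flat case, $f_v$ is a ReLU network with one hidden layer of $4m$ neurons.*

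2. *(Separate training succeeds.) From $mn$ queries of tolerance $(\sigma/d)^C$ to either component, one computes in time $\operatorname{poly}(d/\sigma)$ a parameter $\hat v$ with*
$$\operatorname{err}(f_{\hat v})\le C/d,\qquad \mathrm{TV}(\nu_{\hat v}^\sigma,\nu_v^\sigma)\le C/d.$$
*The second bound also holds for each component.*

3. *(Mixed training fails.) Let $v$ be uniformly random. Suppose an algorithm makes at most $e^{cn}$ queries to $\nu_v$, each of tolerance at least $e^{-cn}$, and outputs a predictor $f$ and a distribution $\hat\nu$. There are valid answers for which, with probability $1-o(1)$,*
$$\operatorname{err}(f)\ge\gamma m-o(1),\qquad \mathrm{TV}(\hat\nu,\nu_v^\sigma)\ge\gamma-o(1). \tag{4}$$

4. *(The gap is computational.) Error $C/d$ is attainable from $\exp(Cn\log(d/\sigma))$ queries to $\nu_v$ of tolerance $d^{-C}$. With unlimited computation, it is attainable with probability $1-o(1)$ from $\operatorname{poly}(d,\log(1/\sigma))$ samples of $\nu_v$.*

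Thus $99\%$ of the data may lie exactly on a hyperplane, while mixed training gains essentially nothing over the zero predictor. At $\sigma=d^{-C}$, part 4 shows that the exponent in part 3 is sharp for these families up to a factor $O(\log d)$.

The lower bound survives when adversarial answers are replaced by random noise. Consider a trainer that runs for $T$ steps. At each step it uses its past observations to choose a map $q$ from data to the unit ball of $\mathbb R^W$. This map may also depend on fresh diffusion noise and a fresh diffusion time. The trainer observes the average of $q$ over $S$ fresh samples, plus $\mathcal N(0,\tau^2I)$ noise. Taking $q$ to be a clipped gradient covers any network with $W$ parameters and any optimizer driven by these noisy gradients.

**Corollary 3.3.** *If $T,W,1/\tau\le e^{cn}$ and $S\tau^2/T\to\infty$, then for uniformly random $v$ the output of this trainer on $\nu_v$ satisfies (4) with probability $1-o(1)$.*

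The passage to noisy gradients is a standard one; compare (Abbe & Sandon, 2020). Both proofs are in Appendix B.

### 3.3. Interpretation

In latent coordinates, the skeleton measure occupies $\sqrt n$ thin slabs orthogonal to a hidden direction. The higher dimensional component is a Gaussian with a blurred copy of these slabs subtracted. Each component reveals the direction through its mean. In the mixture the low frequencies cancel, and the remaining ones are exponentially hard to detect. In particular, mixed training also misses the mean of the higher dimensional component.

## 4. Conclusions, limitations and future directions

Mixing a cell with its skeleton can make an easy diffusion problem superpolynomially hard, even in the flat model. Our examples are constructed, and their densities vary on an inverse polynomial scale. They establish the obstruction through cancellation, and do not prove the particular sampling bias observed in (Wang & Wang, 2024). The lower bounds do not cover arbitrary algorithms that inspect individual samples, such as exact small-batch gradient descent.

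Such algorithms can recover a linear skeleton in polynomial time when $\gamma>k/d$, under general position assumptions (Hardt & Moitra, 2013). It remains open how fast the codimension may grow in Theorem 3.2, and whether the flat case admits an exponential lower bound.

## A. Supplemental materials for Section 2

**Lemma A.1.** *If $g\in L^2(\nu)$, then $\mathbb E[g(X)\mid Z]\to g(X)$ in $L^2$ as $\sigma\to0$.*

*Proof.* For any bounded continuous $g_1$, the squared error is at most $\mathbb E|g(X)-g_1(Z)|^2$, which tends to $\|g-g_1\|_{L^2(\nu)}^2$. Such functions $g_1$ are dense. □

*Proof of Theorem 2.1.*

**Part 1.** The first variation formula states that $\int_{M_i}\operatorname{div}_{M_i}Y=-\int_{M_i}\mathbf H_i\cdot Y$ for compactly supported smooth fields $Y$. Let $f\in C_c^\infty(\mathbb R^D;\mathbb R^D)$. Integrate by parts in $\varepsilon$, and then apply the formula to $Y=\rho_if(\cdot+\sigma\varepsilon)$. This gives
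$$\mathbb E[\Pi\varepsilon\cdot f(Z)]=\sigma\,\mathbb E\operatorname{tr}(\Pi\,Df(Z))=\sigma\,\mathbb E[\xi\cdot f(Z)].$$
Hence $\mathbb E[\Pi\varepsilon\mid Z]=\sigma\mathbb E[\xi\mid Z]$, which is the claimed identity. By orthogonality,
$$\Delta=\sigma^2\,\mathbb E\big|\mathbb E[\xi\mid Z]\big|^2+V,\qquad V=\mathbb E\big|N-\mathbb E[N\mid Z]\big|^2. \tag{5}$$
Jensen's inequality and the optimality of conditional expectation give (2). By Lemma A.1, the first term in (5) is $(J+o(1))\sigma^2$. It remains to study $V$.

**Part 2.** Let $\pi_i$ be a Borel nearest-point map onto $M_i$, and put $f_i(z)=(z-\pi_i(z))/\sigma$. Near $X$, the map $\pi_L$ is smooth with $D\pi_L(X)=\Pi$. Thus $f_L(Z)\to N$ almost surely.

Let $[\,\cdot\,]_R$ be the projection onto the ball of radius $R$. By Lemma A.1,
$$\sum_i\mathbb P(L=i\mid Z)\,[f_i(Z)]_R\to[N]_R\quad\text{in }L^2.$$
Therefore $\limsup V\le\mathbb E|N-[N]_R|^2$. Now let $R\to\infty$.

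**Part 3.** The noise normal to $M$ is observed exactly and does not contribute to $V$. Write points of $M$ as $(y,\sigma u)$ with $y\in K$ and $u\in\mathbb R^m$. In these coordinates, the two components of $Z$ have weighted densities
$$a=\gamma\rho_{K,\sigma}(y)\varphi_m(u),\qquad b=(1-\gamma)\sigma^m\rho_{M,\sigma}(y,\sigma u).$$
Here $\varphi_m$ is the standard Gaussian density, and the subscript $\sigma$ denotes Gaussian smoothing within the cell. The remaining part of $N$ is $u\mathbf 1_{\{L=K\}}$, so
$$V=\iint|u|^2\frac{ab}{a+b}\,du\,dy.$$

Put $R=\sqrt{2m\log(1/\sigma)}$. The region $|u|>R$ contributes at most $\int_{|u|>R}|u|^2\varphi_m=O(\sigma^mR^m)$.

In the other region set $u=Rw$ with $|w|<1$, so that $\varphi_m(u)=(2\pi)^{-m/2}\sigma^{m|w|^2}$. If $\rho_K(y)>0$, then $b/a\to0$ and
$$\sigma^{-m}\frac{ab}{a+b}\to(1-\gamma)\rho_M(y,0).$$
At almost every zero of $\rho_K$, all its derivatives vanish. There $\rho_{K,\sigma}(y)=o(\sigma^m)$, so the limit is zero.

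By compact support, $\sigma^{-m}b\le Ce^{-|y|}$ for $\sigma\le1$. Dominated convergence now gives
$$\frac{V}{\sigma^mR^{m+2}}\to(1-\gamma)\frac{|S^{m-1}|}{m+2}\int_{\{\rho_K>0\}}\rho_M(y,0)\,dy,$$
as required. □

## B. Supplemental materials for Section 3

Throughout, $d$ is large. The constants $c,C$ depend only on $\gamma,m$ and may change from line to line. Let $\varphi_a$ be the density of $\mathcal N(0,a^2)$ on $\mathbb R$, and put $\varphi=\varphi_1$. We use the convention $\hat F(\omega)=\int e^{-i\omega t}F(dt)$.

### B.1. Construction

**Dimensions.** For an integer $r$, put $n=r^2$. Put $p=n+n^2+\dots+n^r$ in the flat case and $p=1$ in the curved case. Take the largest $r$ with $m(n+p)\le d$. Then $n$ has the stated order and $n/\log d\to\infty$. In the flat case, $n^r\le d$. We first build one block in $\mathbb R^{n+p}$, indexed by $v\in S^{n-1}$.

**Constants.** Fix $\eta>0$ with $\gamma(1+\eta)^m<1$. Take a real even Schwartz function $\kappa_1$ with $\hat\kappa_1=1$ on $[-1,1]$, and put
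$$\kappa_0=\varphi_a+\kappa_1-\kappa_1*\varphi_a.$$
Then $\hat\kappa_0=1$ on $[-1,1]$, and $\|\kappa_0\|_1\to1$ as $a\to0$.

Let $I=[-R,2R]$. Let $\chi:\mathbb R\to[0,1]$ be the square of a smooth function, equal to $1$ on $[-R,R]$ and compactly supported in $(-2R,2R)$. Put $b_\infty=\int\chi\varphi\cdot\int_I\varphi$. Fix $a$ small, $R\ge1$ large and then $\alpha>0$ small, so that
$$\big(\|\kappa_0\|_1+\alpha\|\kappa_0'\|_1\big)/b_\infty<1+\eta. \tag{6}$$

Divide $I$ into $r$ intervals $I_j$ of length $h=3R/r$, with midpoints $\tau_j$. Put $\Gamma=\alpha/h\asymp\sqrt n$ and $\kappa(t)=\Gamma\kappa_0(\Gamma t)$.

**The hypersurface.** Write points as $(x,u)\in\mathbb R^n\times\mathbb R^p$. In the flat case, let $P(t)=\sum_{i=0}^rc_it^i$ be the positive multiple of $\prod_j(t-\tau_j)$ with $\sum_{i\ge1}c_i^2=1$. Put
$$\psi(x)=(x,x^{\otimes2},\dots,x^{\otimes r}),\quad e_v=(c_1v,\dots,c_rv^{\otimes r}),\quad G_v(x,u)=e_v\cdot u+c_0.$$
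In the curved case, put
$$P(t)=h^2\sin\frac{\pi(t-\tau_1)}h,\quad\psi=0,\quad e_v=1,\quad G_v(x,u)=u+P(v\cdot x).$$
In this case $|P'|\le\pi h$ and $|P''|\le\pi^2$. In both cases $|e_v|=1$ and $P(\tau_j)=0$.

Let $U_j=[\tau_j-h/d,\tau_j+h/d]$ and $U=\bigcup_jU_j$. On $U$ we have
$$d^{-C}\le|P'|\le d^C,\qquad|P''|\le d^C. \tag{7}$$
This is immediate in the curved case. In the flat case, the upper bounds follow from $|t|\le2R$ and $r^{2r}\le d$. For the lower bound write $P=(t-\tau_j)P_j$. On $U_j$,
$$|P_j|\ge(h/2)^{r-1}(1+2R)^{-r}\ge d^{-C},\qquad|P_j'/P_j|\le2r/h.$$
Hence $|P'|\ge(1-2r/d)|P_j|$.

Choose $\beta=d^{-C}$ with $2R\beta\le(h/d)\min_U|P'|$. For $|s|<2R$, the equation $P(t)=\beta s$ has a unique solution $t_j(s)\in U_j$. This solution is smooth in $s$, and $|t_j'|\le1$.

Define the diffeomorphism
$$\Phi(x,g)=(x,\psi(x)-\beta g),$$
which does not depend on $v$. With $t=v\cdot x$ and $s=e_v\cdot g$,
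$$G_v(\Phi(x,g))=P(t)-\beta s. \tag{8}$$

**The measures.** Define measures on the $t$-axis by
$$F_s=\frac{h\chi(s)}b\sum_j\delta_{t_j(s)},\qquad b=\int\chi(s)\varphi(s)\sum_jh\varphi(t_j(s))\,ds,$$
with $F_s=0$ for $|s|\ge2R$. Convergence of Riemann sums gives $b\to b_\infty$. Put $B(t,s)=(F_s*\kappa)(t)+\zeta$, where the constant $\zeta$ makes the standard Gaussian mean of $B$ equal to $1$.

Let $x_\perp$ and $g_\perp$ be the components of $x$ and $g$ orthogonal to $v$ and $e_v$. Take them to be standard Gaussian, independent of each other and of $(t,s)$. Give $(t,s)$ one of the three measures
$$\varphi(t)\varphi(s)\,dt\,ds,\qquad\varphi(t)\varphi(s)\,F_s(dt)\,ds,\qquad B(t,s)\varphi(t)\varphi(s)\,dt\,ds.$$
Call the resulting images under $\Phi$, respectively, $Q_1$, $\lambda_v$ and $\mu_v$. All three have total mass one, though $\mu_v$ may be signed. The measure $Q_1$ does not depend on $v$. By (8), $\lambda_v$ is carried by $\{G_v=0\}$.

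**Lemma B.1.** *The function $B$ is smooth, with $|B|\le1+\eta$ and $|\nabla B|\le d^C$. Under each of $\lambda_v$ and $\mu_v$, the mean of $x$ is $(\bar t+o(1))v$, where $\bar t=\int_It\varphi/\int_I\varphi>0$.*

*Proof.* Put $H_s=F_s-F_s*\kappa$. The mass of $F_s$ is bounded, and $\hat\kappa=1$ on $[-\Gamma,\Gamma]$. Therefore
$$|\hat H_s(\omega)|\le C\,\mathbf 1_{\{|\omega|\ge\Gamma\}}. \tag{9}$$
By Parseval's identity, $\int\varphi\,dH_s$ and $\int t\varphi\,dH_s$ are $O(e^{-cn})$, uniformly in $s$. The first bound gives $\zeta=O(e^{-cn})$. The second shows that the means of $t$ under $\lambda_v$ and $\mu_v$ differ by $o(1)$. The mean under $\lambda_v$ is a ratio of Riemann sums, and tends to $\bar t$.

Since $t_j(s)\in I_j$,
$$h|\kappa(t-t_j(s))|\le\int_{I_j}\big(|\kappa(t-y)|+h|\kappa'(t-y)|\big)\,dy.$$
Summing over $j$ and using (6) gives $|B|\le1+\eta$ for large $d$. Differentiating the finite sum that defines $B$ gives smoothness and $|\nabla B|\le C\Gamma^2$. □

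**The mixture.** For $v=(v_1,\dots,v_m)$, put
$$Q=Q_1^{\otimes m},\qquad\nu_{K,v}=\bigotimes_i\lambda_{v_i},\qquad\nu_{M,v}=\frac{Q-\gamma\bigotimes_i\mu_{v_i}}{1-\gamma}.$$
Append $d-m(n+p)$ independent standard Gaussian coordinates to each of these measures. The skeleton $K_v$ is cut out by the $m$ equations $G_{v_i}=0$, one in each block, and has the stated form. By Lemma B.1, $\nu_{M,v}$ is a probability measure with
$$c\le d\nu_{M,v}/dQ\le C. \tag{10}$$

### B.2. The mixture hides its parameter

**Lemma B.2.** *There is $c_0>0$ such that, for uniform $v$ and every Borel $q$ with $|q|\le1$,*
$$\mathbb E_v\Big|\int q\,d(\nu_v-Q)\Big|\le e^{-c_0n}.$$

*Proof.* We have $\nu_v-Q=\gamma(\bigotimes_i\lambda_{v_i}-\bigotimes_i\mu_{v_i})$. Replace the factors one at a time. In the $i$-th term, integrating $q$ over the other factors gives a function that is bounded by $(1+\eta)^m$ and independent of $v_i$. It therefore suffices to treat $\lambda_v-\mu_v$ on one block. After composing $q$ with $\Phi$, we may work in the coordinates $(x,g)$.

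In these coordinates, $\lambda_v-\mu_v$ equals $D_v$ minus $\zeta$ times the standard Gaussian measure. Here $D_v$ is defined like $\lambda_v$, with $H_s$ in place of $F_s$. Put
$$\iota(v)=\operatorname{sign}\int q\,dD_v,\qquad\bar D=\mathbb E_v[\iota(v)D_v].$$
Then $\mathbb E_v|\int q\,dD_v|=\int q\,d\bar D\le\|\bar D\|$, where $\|\cdot\|$ is the variation norm.

Replace $H_s$ by $H_s^\epsilon=H_s*\varphi_\epsilon$, which still satisfies (9). The resulting measure $\bar D^\epsilon$ has density
$$\ell_\epsilon(x,g)=\mathbb E_v\big[\iota(v)H^\epsilon_{e_v\cdot g}(v\cdot x)\big]$$
with respect to the standard Gaussian. As $\epsilon\to0$, it converges to $\bar D$ against bounded continuous functions. Hence $\|\bar D\|\le\liminf_{\epsilon\to0}\|\ell_\epsilon\|_{L^2}$.

Let $v'$ be an independent copy of $v$, and put $\theta=1-|v\cdot v'|$. Then
$$\mathbb E_xe^{i(\omega v+\omega'v')\cdot x}=e^{-|\omega v+\omega'v'|^2/2}\le e^{-\theta(\omega^2+\omega'^2)/2}.$$
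Expand $\ell_\epsilon^2$, apply Fourier inversion, and integrate in $x$ with $g$ fixed. By (9),
$$\|\ell_\epsilon\|_{L^2}^2\le C\,\mathbb E\Big(\int_{|\omega|\ge\Gamma}e^{-\theta\omega^2/2}d\omega\Big)^2\le C\,\mathbb E\big[\theta^{-1}e^{-\theta\Gamma^2}\big].$$

The density of $y=v\cdot v'$ is at most $\sqrt n(1-y^2)^{(n-3)/2}$, and $\theta\ge(1-y^2)/2$. Splitting at $|y|=1/2$ bounds the last expectation by
$$2e^{-\Gamma^2/2}+2\sqrt n\,(3/4)^{(n-5)/2}.$$
Since $\Gamma^2\asymp n$ and $\zeta=O(e^{-cn})$, the lemma follows. □

### B.3. Regularity and the explicit predictor

**Lemma B.3.** *The densities of $Q$, $\nu_{M,v}$ and $\nu_{K,v}$ on their cells are smooth. For each of them, $J$ and $\mathbb E|X|^2$ are at most $d^C$.*

*Proof.* Under all three measures, the fourth moments of $|x|$, $|g|$, $|\psi(x)|$ and $\|D\psi(x)\|$ in each block are at most $d^C$. To see this, use (10) for $\nu_{M,v}$ and the bounds $|t|,|s|\le2R$ for $\nu_{K,v}$. In the flat case, also use
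$$|\psi|+\|D\psi\|\le2r^2(1+|x|)^r,\qquad\mathbb E(1+|x|)^{4r}\le(Cn)^{2r}\le d^C.$$
This gives the bound on $\mathbb E|X|^2$.

The log density of $Q_1$ is $-|x|^2/2-|g|^2/2$ plus a constant, where $g=(\psi(x)-u)/\beta$. Its gradient has norm at most $|x|+(1+\|D\psi\|)|g|/\beta$. This proves the claim for $Q$. The claim for $\nu_{M,v}$ then follows from (10), Lemma B.1 and the chain rule.

On $\{G_v=0\}$, use the coordinates $(x,u_\perp)$, where $u_\perp$ is the part of $u$ orthogonal to $e_v$. Substituting $s=P(t)/\beta$ shows that the density of $\lambda_v$ is a constant multiple of
$$w(t)\,e^{-|x_\perp|^2/2-|g_\perp|^2/2},\qquad g_\perp=(\psi(x)_\perp-u_\perp)/\beta,$$
where $w$ is the probability density
$$w(t)=\frac h{b\beta}\,\varphi(t)\,(\chi\varphi)\Big(\frac{P(t)}\beta\Big)\,|P'(t)|\,\mathbf 1_U(t).$$
The cutoff vanishes near the endpoints of each $U_j$, so $w$ is smooth. From (7) and $(\chi')^2\le C\chi$ we get $\int(w')^2/w\le d^C$. The exponential factor is handled as for $Q_1$.

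In the flat case these coordinates are isometric. In the curved case, the surface density has an extra factor $(1+P'(t)^2)^{-1/2}$. Its logarithmic derivative is bounded, as is the mean curvature, and passing to the surface metric does not increase gradient norms. Finally, $J$ is additive over products. □

Define the $1$-Lipschitz function
$$\Lambda(y)=-(y+2d)_++2(y+d)_+-2(y-d)_++(y-2d)_+.$$
It equals $y$ on $[-d,d]$, vanishes outside $[-2d,2d]$, and is bounded by $d$. Let the $i$-th block of $f_v(z)$ be
$$(0,e_{v_i})\,\Lambda\big(G_{v_i}(z_i)/\sigma\big),$$
where $z_i$ is the $i$-th block of $z$. Set the other coordinates of $f_v$ to zero. In the flat case, this is a ReLU network with $4m$ neurons.

**Lemma B.4.** *If $\sigma\le d^{-C}$ with $C$ large, then $\mathbb E|N-f_v(Z)|^2\le C/d$.*

*Proof.* We work in one block and write its noise as $(\varepsilon_x,\varepsilon_u)$.

Suppose $L=M$, so that $N=0$. Under $Q$, given $x$ and $\varepsilon$, the variable $G_v(Z)$ is Gaussian with variance $\beta^2$. By (10), the event $|G_v(Z)|\le2d\sigma$ has probability at most $Cd\sigma/\beta$ under $\nu_{M,v}$. This case contributes at most $Cd^3\sigma/\beta$.

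Suppose $L=K$. In the flat case,
$$G_v(Z)/\sigma=e_v\cdot\varepsilon_u,\qquad N=(0,e_v)(e_v\cdot\varepsilon_u).$$
In the curved case, $|P'|\le\pi h$ shows that both identities hold up to an error $Ch(|\varepsilon_u|+|v\cdot\varepsilon_x|)$. This error has mean square $O(h^2)=O(1/d)$. Finally, $|\Lambda(y)-y|\le|y|\mathbf 1_{\{|y|>d\}}$, so applying $\Lambda$ adds an exponentially small error. □

### B.4. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.*

**Part 1.** Lemmas B.3 and B.4 together with (2) give $\Delta(\sigma)\le C/d$. Since $\mathbb E|N|^2=\gamma m$, the triangle inequality yields
$$\operatorname{err}(f_v)\le C/d,\qquad\mathbb E|\bar\varepsilon|^2=\gamma m+O(d^{-1/2}). \tag{11}$$
The other assertions were proved above.

**Part 2.** By Lemma B.1, the mean of $x$ in block $i$ is $(\bar t+o(1))v_i$ under $\nu_{K,v}$. Under $\nu_{M,v}$ it is $-\frac\gamma{1-\gamma}(\bar t+o(1))v_i$.

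Each coordinate of $x$ has bounded second moment, so clipping it at level $d/\epsilon$ changes its mean by $O(\epsilon/d)$. Query the rescaled clipped coordinates with tolerance $(\epsilon/d)^2$ and normalize, with the appropriate sign. This gives unit vectors with $|\hat v_i-v_i|\le\epsilon$.

In one block we have $|e_{\hat v}-e_v|\le r\epsilon$. Choose orthogonal maps $O,O'$ with
$$Ov=\hat v,\quad O'e_v=e_{\hat v},\quad\|O-I\|\le\epsilon,\quad\|O'-I\|\le r\epsilon.$$
Applying them to $(x,g)$ in every block couples each component at $v$ to the same component at $\hat v$. Since $|\psi(Ox)-\psi(x)|\le r\epsilon|\psi(x)|$, the expected displacement of a data point is at most $d^C\epsilon$. After Gaussian smoothing, the total variation distance is therefore at most $d^C\epsilon/\sigma$.

The definition of $f_v$ also gives
$$|f_{\hat v}(z)-f_v(z)|\le d^C\epsilon(1+|z|)/\sigma. \tag{12}$$
Taking $\epsilon=\sigma d^{-C'}$ with $C'$ large proves part 2.

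**Part 3.** We first prove (4) for a fixed pair $(f,\hat\nu)$, with bounds uniform in that pair. Let $\tilde f$ be the projection of $f$ onto the ball of radius $d$, and put
$$\ell(y)=\mathbb E_\varepsilon\big[|\varepsilon-\tilde f(y+\sigma\varepsilon)|^2\mathbf 1_{\{|\varepsilon|\le d\}}\big]\in[0,4d^2].$$
Under $\nu_v$ we have $\mathbb E|\varepsilon-f(Z)|^2\ge\int\ell\,d\nu_v$.

Under $Q$ we have $N=0$, so by (2) and (3) every predictor has loss at least $d-\sigma^2J(Q)$. Thus
$$\int\ell\,dQ\ge d-\sigma^2J(Q)-4\,\mathbb E\big[|\varepsilon|^2\mathbf 1_{\{|\varepsilon|>d\}}\big]\ge d-1/d.$$
By Lemma B.2 and Markov's inequality, $\int\ell\,d\nu_v\ge d-2/d$ except with probability $4d^3e^{-c_0n}=o(1)$. The first inequality in (4) now follows from (3) and (11).

For the second inequality, let $x$ denote the first $n$ coordinates of $z$, and put
$$E_v=\big\{z:\ |x|\ge\sqrt n/2,\ \ \min_j|v_1\cdot x-\tau_j|\le2h/d\big\}.$$
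Skeleton samples have $v_1\cdot x\in U$ and a standard Gaussian $x_\perp$. Since $\sigma=o(h/d)$, we get $\nu_v^\sigma(E_v)\ge\gamma-o(1)$.

For a fixed $x$ with $|x|\ge\sqrt n/2$, the density of $v_1\cdot x$ is at most $2$. Hence $\mathbb E_v\hat\nu(E_v)\le8rh/d=O(1/d)$. Markov's inequality gives the second inequality in (4).

Now consider an algorithm, fix its random seed, and take $c=c_0/4$. Answer each query by $\int q\,dQ$ whenever this is valid, and by its true mean otherwise. The run in which every answer is $\int q\,dQ$ does not depend on $v$. By Lemma B.2 and a union bound, all answers in that run are valid except with probability $e^{(2c-c_0)n}=o(1)$. Outside this event, the algorithm outputs a fixed pair, to which the bounds above apply.

**Part 4.** Take a net of $(S^{n-1})^m$ with mesh $\sigma d^{-C'}$ and size $\exp(Cn\log(d/\sigma))$. By (11) and (12), some net point $v'$ has $\operatorname{err}(f_{v'})\le C/d$. For each net point, consider
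$$y\mapsto\mathbb E_\varepsilon\big[|f_{v'}(y+\sigma\varepsilon)|^2-2\varepsilon\cdot f_{v'}(y+\sigma\varepsilon)\big].$$
This function is bounded by $Cd^2$, and its mean under $\nu_v$ is $\operatorname{err}(f_{v'})-\mathbb E|\bar\varepsilon|^2$. Estimate all these means to within $1/d$ and select the minimizer. One query per net point suffices. By Hoeffding's inequality and a union bound, so do $\operatorname{poly}(d,\log(1/\sigma))$ samples. □

*Proof of Corollary 3.3.* First replace each batch average by the exact mean under $\nu_v$. The batch error has mean square at most $1/S$. By convexity and the chain rule, the Kullback–Leibler divergence of the original transcript from the new one is at most $T/(2S\tau^2)=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

Next, couple the new transcript step by step to one that uses exact means under $Q$. The latter is independent of $v$. Two Gaussians of covariance $\tau^2I$ have total variation distance at most $1/\tau$ times the distance between their means. Apply Lemma B.2 to each of the $W$ coordinates of each query along the $Q$-transcript, after averaging over its fresh randomness. The coupling fails with probability at most $TWe^{-c_0n}/\tau=o(1)$.

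Thus, up to total variation $o(1)$, the output is independent of $v$. The fixed-pair argument in part 3 gives (4). □
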